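\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem,geometry}
\usepackage[ruled]{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\setlist[enumerate]{leftmargin=1.8em,label=(\roman*)}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\os}{\texttt{OSGM}}
\newcommand{\osgd}{\texttt{OSGM-SGD}}
\newcommand{\sgd}{\texttt{SGD}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tO}{\tilde{\mathcal{O}}}

\title{A Short Convergence Proof for\\ Stochastic Gradient Methods with Online Scaling}
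\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the high-probability convergence theorem of Zhang, Gao, Ye, and Udell \cite{zhang2026} for {\osgd}, a stochastic gradient method that learns its matrix stepsize online. We analyze a loss with an exact numerator and the algorithm's own sampled denominator. The stepsize update is unbiased for this loss, so one standard regret bound serves all three cases of the theorem, and no reduction to bounded oracles is needed. The constants are explicit, and the admissible noise levels no longer depend on the diameter of the stepsize set.
\end{abstract}

\section{Introduction}

The speed of stochastic gradient descent ({\sgd}) on an ill-conditioned problem depends on a good preconditioner, which is seldom known in advance. Online scaled gradient methods ({\os}) \cite{gao2025a,gao2025b} learn one during the run. They score each stepsize by a convex feedback function and update it by online gradient descent. With exact gradients the analysis is brief: regret compares the learned stepsizes with a good fixed one, and average progress gives a convergence rate.

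Zhang, Gao, Ye, and Udell \cite{zhang2026} carry this approach over to {\sgd}. Their method, {\osgd}, takes a step on one mini-batch and scores it on another. Under sub-Gaussian relative noise, their Theorem~3.3 gives linear rates on strongly convex problems, for both ratio and hypergradient feedback, and a sublinear rate on convex problems.

The proof is much longer than its deterministic model. It introduces two proxy feedbacks with exact denominators, each with its own hindsight bound and its own regret bound. The algorithm's update is biased for these proxies, so both regret bounds contain a term linear in the horizon. Four martingale estimates settle the case of bounded noise, and a reduction of Attia and Koren \cite{attia2024} then supplies the sub-Gaussian case. This leads to a question:
\begin{center}
\emph{Can {\osgd} be analyzed almost as directly as deterministic {\os}?}
\end{center}
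We show that it can, by leaving the sampled denominator in place. The denominator is fixed before the scoring batch is drawn, so it is only a weight on the loss, and online gradient descent tolerates such weights. Its noise is paid for once, as a factor close to one, when regret is converted into a rate. A single completed square then bounds the loss of the comparator. For ratio feedback, our comparator mixes the good preconditioner with the scalar stepsize $\frac1L I$. This also repairs a step of the original proof (Remark~\ref{rem:lambda}).

\paragraph{Structure of the paper}
Section~\ref{sec:setup} recalls the algorithm and its assumptions and defines the loss. Section~\ref{sec:results} states the rates and compares them with \cite[Theorem~3.3]{zhang2026}. Appendix~\ref{app:proofs} contains the entire proof. The variance-reduced method of \cite[Section~4]{zhang2026} is a different algorithm with a separate analysis, and we do not treat it.

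\paragraph{Naming conventions}
As in \cite{zhang2026}, the matrix $P_k$ is the \emph{stepsize} and the scalar $\eta$ is the \emph{learning rate}. A \emph{feedback} is a function that the algorithm differentiates, whereas the \emph{loss} appears only in the analysis.

\subsection{Related work}

\paragraph{Hypergradient descent and online scaling}
Gradient updates of the stepsize appear in \cite{almeida1999,baydin2018}, and \cite{kunstner2023} uses hypergradients to compete with the best diagonal preconditioner. The two feedbacks, the null step, and the passage from average progress to a rate are due to \cite{gao2025a,chu2025,gao2025b}; our proof ends with their arguments. To our knowledge, \cite{zhang2026} contains the only earlier proof of the stochastic theorem. Its authors already observe that the ratio update is unbiased when function values are exact. Our loss extends this observation to noisy values and to hypergradient feedback.

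\paragraph{Online learning with stochastic gradients}
Our regret lemma is the bound of Zinkevich \cite{zinkevich2003} for unbiased gradient estimates, as in \cite{flaxman2005,nemirovski2009}. Scoring an {\sgd} stepsize with a second independent sample appears in \cite{zhuang2019}. More recently, \cite{hu2026} learns preconditioners from linear losses and obtains stationarity guarantees for nonconvex problems.

\paragraph{Inexact gradient methods}
Relative bounds on the gradient error go back at least to \cite{carter1991}. The completed square that we use is the one in Friedlander and Schmidt \cite[Lemma~2.1]{friedlander2012}, who also note its preconditioned form.

\subsection{Notations}

The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|v\|_M^2=\langle v,Mv\rangle$ for $M\succ0$. We write $\Pi_{\cP}$ for Frobenius projection onto $\cP$ and $[a]_+=\max\{a,0\}$, and we read $1/0$ as $+\infty$. The minimum $f^\star$ of $f$ is attained on the set $\mathcal X^\star$, and $V_k=f(x^k)-f^\star$. Sums over $k$ run from $0$ to $K-1$. The notation $\tO$ suppresses logarithmic factors in $K$ and $1/\delta$.

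\section{Stochastic online scaled gradient methods}\label{sec:setup}

\subsection{\texttt{OSGM-SGD}}

The objective is $f=\frac1n\sum_{i=1}^n f_i$ on $\mathbb R^d$, and $f_\xi$ is the average of the $f_i$ over a uniformly sampled mini-batch $\xi$. The value oracle $F_\xi$ is either the sampled function $f_\xi$ or the exact function $f$; these are the two settings of \cite{zhang2026}. Algorithm~\ref{alg} is \cite[Algorithm~2]{zhang2026}, with the feedback gradient $G_k$ written out.

\begin{algorithm}[ht]
\caption{{\osgd} \cite{zhang2026}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x^0\in\mathbb R^d$, stepsize set $\cP$, $P_0\in\cP$, learning rate $\eta$, choice of feedback
\FOR{$k=0,\dots,K-1$}
\STATE Draw fresh independent mini-batches $\xi^k$ and $\zeta^k$
\STATE $g_k=\nabla f_{\xi^k}(x^k)$ and $y^k=x^k-P_kg_k$
\STATE Ratio feedback: $w_k=F_{\xi^k}(x^k)-f^\star$ and $x^{k+1}=y^k$
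\STATE Hypergradient feedback: $w_k=\|g_k\|^2$ and $x^{k+1}\in\arg\min_{x\in\{x^k,y^k\}}F_{\zeta^k}(x)$
\STATE $G_k=-\nabla f_{\zeta^k}(y^k)\,g_k^\top/w_k$ and $P_{k+1}=\Pi_{\cP}[P_k-\eta G_k]$ \quad (take $G_k=0$ if $w_k=0$)
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Assumptions}

We work under the hypotheses of \cite[Sections~2.2.1 and~3.1]{zhang2026}.

\begin{assumption}\label{as:smooth}
Every $f_i$ is $L$-smooth and $\mu$-strongly convex, where $\mu\ge0$. If $\mu>0$, put $\kappa=L/\mu$.
\end{assumption}

\begin{assumption}\label{as:diam}
The set $\cP\subseteq\mathbb R^{d\times d}$ is closed and convex, contains $0$ and $\frac1LI$, and has Frobenius diameter at most $D=\mathcal O(1/L)$.
\end{assumption}

\begin{assumption}[Relative noise]\label{as:noise}
At every point $x$ that can occur as an iterate, a fresh mini-batch $\xi$ satisfies, for all $u>0$,
\begin{align*}
\Prob\{\|\nabla f_\xi(x)-\nabla f(x)\|>u\sigma_1\|\nabla f(x)\|\}&\le2e^{-u^2/2},\\
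\Prob\{|F_\xi(x)-f(x)|>u\sigma_0(f(x)-f^\star)\}&\le2e^{-u^2/2}.
\end{align*}
Exact function values correspond to $\sigma_0=0$.
\end{assumption}

The rate for ratio feedback refers to a positive definite $P_\star\in\cP$ with condition number $\kappa_\star$, meaning that
\begin{equation}\label{eq:pstar}
\tfrac1{\kappa_\star}P_\star^{-1}\preceq\nabla^2f(x)\preceq P_\star^{-1}\quad\text{for all }x.
\end{equation}
We use only that $f$ is $1$-smooth and $\frac1{\kappa_\star}$-strongly convex in the norm $\|\cdot\|_{P_\star^{-1}}$. Put $\Lambda=L\|P_\star\|$. Assumption~\ref{as:diam} gives $\|P\|\le D$ for all $P\in\cP$, and hence $\max\{1,\Lambda\}\le LD$.

\subsection{An unbiased loss}

Let $\cF_k$ be generated by the samples drawn before iteration $k$, and let $\cH_k$ be generated by $\cF_k$ and $\xi^k$. For either feedback, whenever $w_k>0$, define the convex loss
\begin{equation}\label{eq:loss}
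\ell_k(P)=\frac{f(x^k-Pg_k)-f^\star}{w_k}.
\end{equation}
The quantities $g_k$, $y^k$, and $w_k$ are $\cH_k$-measurable, and $\zeta^k$ is independent of $\cH_k$. Therefore
\begin{equation}\label{eq:unbiased}
\E[G_k\mid\cH_k]=-\nabla f(y^k)\,g_k^\top/w_k=\nabla\ell_k(P_k).
\end{equation}
Thus {\osgd} runs unbiased online gradient descent on the losses $\ell_k$, however noisy $w_k$ is.

\section{Convergence results}\label{sec:results}

Fix $K\ge1$ and $\delta\in(0,1)$. Let $\nu=L$ for ratio feedback and $\nu=1$ for hypergradient feedback, and set
\begin{equation}\label{eq:parameters}
\gamma=4\sqrt{\log\tfrac{4K}\delta},\qquad
\eta=\frac1{11\nu L\sqrt K},\qquad
\rho=\frac{50\gamma L^2D^2}{\sqrt K}=\tO\Big(\frac1{\sqrt K}\Big).
\end{equation}
Here $\gamma$ equals the factor $\gamma(K,\delta)$ of \cite{zhang2026}. For the convex case, let
$\Delta=\sup\{\operatorname{dist}(x,\mathcal X^\star):f(x)\le f(x^0)\}$.

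\begin{theorem}[Convergence of {\osgd}]\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:noise} hold with $\gamma\sigma_0,\gamma\sigma_1\le\frac12$, and run Algorithm~\ref{alg} with the learning rate in \eqref{eq:parameters}. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item \emph{Ratio feedback, $\mu>0$.}
\[
V_K\le\Big(1-\frac1{(1+5\Lambda\sigma_1^2)\kappa_\star}+2\gamma\sigma_0+\rho\Big)^KV_0.
\]
\item \emph{Hypergradient feedback, $\mu>0$.}
\[
V_K\le\Big(1-\frac{1-2\gamma\sigma_1-\rho}{\kappa}+2\gamma\sigma_0\Big)^KV_0.
\]
\item \emph{Hypergradient feedback, $\mu\ge0$ and $\sigma_0=0$.}
\[
V_K\le\min\Big\{\frac{2L\Delta^2}{K[1-2\gamma\sigma_1-\rho]_+},\,V_0\Big\}.
\]
\end{enumerate}
\end{theorem}

Inserting noise thresholds gives the theorem of Zhang, Gao, Ye, and Udell, with somewhat better leading terms.

\begin{corollary}[Theorem 3.3 of \cite{zhang2026}]\label{cor:main}
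In the three cases of Theorem~\ref{thm:main}, respectively, the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item If $\gamma\sigma_1\le\frac12$ and $\gamma\sigma_0\le\frac1{8\kappa_\star}$, then
$V_K\le\big(1-\frac1{2\kappa_\star}+\rho+\frac{e^{\Lambda/4}}K\big)^KV_0$.
The term $e^{\Lambda/4}/K$ can be dropped if $\Lambda\le4\log\frac{4K}\delta$.
\item If $\gamma\sigma_1\le\frac18$ and $\gamma\sigma_0\le\frac1{8\kappa}$, then
$V_K\le\big(1-\frac1{2\kappa}+\frac\rho\kappa\big)^KV_0$.
\item If $\gamma\sigma_1\le\frac14$ and $\sigma_0=0$, then
$V_K\le\min\big\{\Delta^2\big/\big(K[\frac1{4L}-\frac\rho{2L}]_+\big),\,V_0\big\}$.
\end{enumerate}
Since $\Lambda\le LD=\mathcal O(1)$, all remainder terms are $\tO(1/\sqrt K)$.
\end{corollary}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{ccccccc}
\toprule
&\multicolumn{3}{c}{Theorem 3.3 of \cite{zhang2026}}&\multicolumn{3}{c}{Corollary~\ref{cor:main}}\\
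\cmidrule(lr){2-4}\cmidrule(lr){5-7}
Case&$\sigma_1$&$\sigma_0$&Leading term&$\sigma_1$&$\sigma_0$&Leading term\\
\midrule
(i)&$\frac1{2\gamma}$&$\tO(\frac1{L^2D^2\kappa_\star})$&$\frac1{2(1+\gamma^2\sigma_1^2)\kappa_\star}$&$\frac1{2\gamma}$&$\frac1{8\gamma\kappa_\star}$&$\frac1{2\kappa_\star}$\\
(ii)&$\tO(\frac1{L^2D^2})$&$\tO(\frac1{L^2D^2\kappa})$&$\frac1{2(1+\sigma_1^2)\gamma^2\kappa}$&$\frac1{8\gamma}$&$\frac1{8\gamma\kappa}$&$\frac1{2\kappa}$\\
(iii)&$\tO(\frac1{L^2D^2})$&$0$&$\frac1{4L(1+\gamma^2\sigma_1^2)}$&$\frac1{4\gamma}$&$0$&$\frac1{4L}$\\
\bottomrule
\end{tabular}
\caption{Noise thresholds and leading progress terms; larger is better in every column. The two sets of bounds otherwise have the same form, with remainder $\tO(1/\sqrt K)$.}
\label{tab}
\end{table}

Table~\ref{tab} compares the two statements. The $\tO$ hypotheses of \cite{zhang2026} are smallness conditions, whose constants are fixed in the proof of Proposition~B.5 there. Since $LD\ge1$, they imply $\gamma\sigma_0\le\frac1{15\kappa_\star}$ in (i), $\gamma\sigma_0\le\frac1{20\kappa}$ in (ii), and $\gamma\sigma_1\le\frac1{60}$ in (ii) and (iii). Hence they imply ours. The original statement leaves $\eta$ unspecified, and its proof also tunes $\eta$ at order $1/\sqrt K$.

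\begin{remark}[The role of $\Lambda$]\label{rem:lambda}
The proof of \cite[Lemma~B.2(i)]{zhang2026} uses $\frac1{\kappa_\star\mu}I\preceq P_\star\preceq\frac1LI$. These inequalities are incompatible when $\kappa_\star<\kappa$; in general, \eqref{eq:pstar} gives only $\frac1{\kappa_\star L}I\preceq P_\star\preceq\frac1\mu I$. A preconditioner can indeed amplify noise. Take $f(x)=\frac12(Lx_1^2+\mu x_2^2)$, $P_\star=(\nabla^2f)^{-1}$, and $x=(1,0)$. The estimate $g=L(1,s)$ has relative error $s$, yet $f(x-P_\star g)/f(x)=\Lambda s^2$ with $\Lambda=\kappa$.

Our proof allows any $\Lambda$. If $P_\star\preceq\frac1LI$, or merely $\Lambda\le5$, the term $e^{\Lambda/4}/K$ is absent for all $K$ and $\delta$. In general it is $\mathcal O(1/K)$ under Assumption~\ref{as:diam}, with a constant exponential in $\Lambda$. For large $\Lambda$, Theorem~\ref{thm:main}(i) is the more informative form, as all its constants are polynomial.
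\end{remark}

\section{Conclusion}

Keeping the sampled denominator turns both versions of {\osgd} into unbiased online gradient descent on a loss of the same form. The convergence theorem then follows from a union bound, one regret bound, and the descent inequality. We leave open whether the factor $1+5\Lambda\sigma_1^2$ has the right order for the learned stepsizes, since the example in Remark~\ref{rem:lambda} concerns only one step of the comparator.

\begin{thebibliography}{99}\small

\bibitem{almeida1999}
L.~B. Almeida, T.~Langlois, J.~D. Amaral, and A.~Plakhov.
Parameter adaptation in stochastic optimization.
In \emph{On-Line Learning in Neural Networks}. Cambridge University Press, 1999.

\bibitem{attia2024}
A.~Attia and T.~Koren.
A general reduction for high-probability analysis with general light-tailed distributions.
arXiv:2403.02873, 2024.

\bibitem{baydin2018}
A.~G. Baydin, R.~Cornish, D.~Mart\'inez Rubio, M.~Schmidt, and F.~Wood.
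Online learning rate adaptation with hypergradient descent. In \emph{ICLR}, 2018.

\bibitem{carter1991}
R.~G. Carter.
On the global convergence of trust region algorithms using inexact gradient information.
\emph{SIAM J. Numer. Anal.}, 28(1), 1991.

\bibitem{chu2025}
Y.-C. Chu, W.~Gao, Y.~Ye, and M.~Udell.
Provable and practical online learning rate adaptation with hypergradient descent. In \emph{ICML}, 2025.

\bibitem{flaxman2005}
A.~D. Flaxman, A.~T. Kalai, and H.~B. McMahan.
Online convex optimization in the bandit setting: gradient descent without a gradient. In \emph{SODA}, 2005.

\bibitem{friedlander2012}
M.~P. Friedlander and M.~Schmidt.
Hybrid deterministic-stochastic methods for data fitting.
\emph{SIAM J. Sci. Comput.}, 34(3), 2012. arXiv:1104.2373.

\bibitem{gao2025a}
W.~Gao, Y.-C. Chu, Y.~Ye, and M.~Udell.
Gradient methods with online scaling. In \emph{COLT}, 2025.

\bibitem{gao2025b}
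W.~Gao, Y.-C. Chu, Y.~Ye, and M.~Udell.
Gradient methods with online scaling, Part I: Theoretical foundations. Preprint, 2025.

\bibitem{hu2026}
H.~Hu and D.~Simchi-Levi.
Optimizing the preconditioner: a black-box online-to-nonconvex conversion with static regret minimization oracles.
arXiv:2607.17607, 2026.

\bibitem{kunstner2023}
F.~Kunstner, V.~S. Portella, M.~Schmidt, and N.~Harvey.
Searching for optimal per-coordinate step-sizes with multidimensional backtracking.
arXiv:2306.02527, 2023.

\bibitem{nemirovski2009}
A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro.
Robust stochastic approximation approach to stochastic programming.
\emph{SIAM J. Optim.}, 19(4), 2009.

\bibitem{shamir2011}
O.~Shamir.
A variant of Azuma's inequality for martingales with subgaussian tails. arXiv:1110.2392, 2011.

\bibitem{zhang2026}
W.~Zhang, W.~Gao, Y.~Ye, and M.~Udell.
Stochastic gradient methods with online scaling. arXiv:2609.11751, 2026.

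\bibitem{zhuang2019}
Z.~Zhuang, A.~Cutkosky, and F.~Orabona.
Surrogate losses for online learning of stepsizes in stochastic non-convex optimization. In \emph{ICML}, 2019.

\bibitem{zinkevich2003}
M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.

\end{thebibliography}

\appendix

\section{Proofs of results in Section~\ref{sec:results}}\label{app:proofs}

\subsection{Proof sketch and lemmas}

A union bound makes all samples accurate (Lemma~\ref{lem:good}), and \eqref{eq:unbiased} gives sublinear regret (Lemma~\ref{lem:regret}). It then remains to evaluate one comparator for each feedback. Write
\[
\nabla_k=\nabla f(x^k),\qquad
s_k=\frac{\|g_k-\nabla_k\|}{\|\nabla_k\|},\qquad
t_k=\frac{\|\nabla f_{\zeta^k}(x^k)-\nabla_k\|}{\|\nabla_k\|},\qquad
\epsilon_j=\frac{\gamma\sigma_j}2,\qquad
\omega=\frac{1+\epsilon_0}{1-\epsilon_0}.
\]
Under the hypotheses of Theorem~\ref{thm:main}, we have $\gamma>4$, $\sigma_1\le\frac18$, $\epsilon_0,\epsilon_1\le\frac14$, and $\omega\le\min\{\frac53,1+2\gamma\sigma_0\}$.

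If some $x^k$ is optimal, then $g_k=0$ almost surely, the method stays at $x^k$, and the theorem holds for that run. From such an index on, we set $s_k$, $t_k$, and the increments $Y_k,Z_k$ below to zero. Pathwise inequalities are asserted only for the remaining runs.

Smoothness and strong convexity give the standard bounds
\begin{equation}\label{eq:pl}
2\mu V_k\le\|\nabla_k\|^2\le2LV_k,\qquad \|\nabla_k\|_{P_\star}^2\ge2V_k/\kappa_\star.
\end{equation}
For $M\in\{\frac1LI,P_\star\}$, smoothness and completing the square give
\begin{equation}\label{eq:descent}
f(x^k-Mg_k)-f(x^k)\le-\langle\nabla_k,Mg_k\rangle+\tfrac12\|g_k\|_M^2
=-\tfrac12\|\nabla_k\|_M^2+\tfrac12\|g_k-\nabla_k\|_M^2.
\end{equation}
Our only concentration tool is a standard form of Azuma's inequality (compare \cite{shamir2011}). We include its proof to fix the constant.

\begin{lemma}[Azuma's inequality]\label{lem:azuma}
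Let $(\cG_k)$ be a filtration and $B>0$. Suppose $Z_k$ is $\cG_{k+1}$-measurable, $\E[Z_k\mid\cG_k]\le0$, and $\Prob\{|Z_k|>uB\mid\cG_k\}\le2e^{-u^2/2}$ for all $u\ge1$. Then $\sum_kZ_k\le\gamma B\sqrt K$ with probability at least $1-\delta/4$.
\end{lemma}

\begin{lemma}[Accurate samples]\label{lem:good}
There is an event $\cE$ of probability at least $1-\delta/2$ on which, for all $k<K$, we have $s_k,t_k\le\epsilon_1$ and
\begin{align}
|w_k-V_k|&\le\epsilon_0V_k&&\text{for ratio feedback},\label{eq:weight}\\
V_{k+1}&\le\omega\min\{V_k,f(y^k)-f^\star\}&&\text{for hypergradient feedback}.\label{eq:null}
\end{align}
\end{lemma}

\begin{lemma}[Regret]\label{lem:regret}
Fix $Q\in\cP$. For either feedback, with probability at least $1-3\delta/4$, the event $\cE$ occurs and
\[
\frac1K\sum_k\big(\ell_k(P_k)-\ell_k(Q)\big)\le\frac{\nu\rho}{2L}.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

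\begin{proof}
By the arithmetic--geometric mean inequality, $V_K/V_0\le(\frac1K\sum_kV_{k+1}/V_k)^K$. In (i) and (ii) it therefore suffices to bound this average.

\medskip\noindent
\textbf{Part (i) Ratio feedback.}
Take $Q=\theta P_\star+(1-\theta)\frac1LI\in\cP$ with $\theta=1/(1+5\Lambda\sigma_1^2)$. The descent of the scalar part will pay for the noise that $P_\star$ amplifies. Put
\[
a_k=\frac{\|\nabla_k\|^2}{2LV_k}\le1,\qquad Y_k=a_k\big(\min\{s_k^2,1\}-4\sigma_1^2\big).
\]
On $\cE$, convexity of $f$, \eqref{eq:descent}, and \eqref{eq:pl} give
\begin{align*}
\frac{f(x^k-Qg_k)-f^\star}{V_k}
&\le\theta\Big(1-\frac1{\kappa_\star}+\Lambda a_ks_k^2\Big)+(1-\theta)\big(1-a_k(1-s_k^2)\big)\\
&\le1-\frac\theta{\kappa_\star}+\theta\Lambda Y_k,
\end{align*}
where the last step uses $1-\theta=5\theta\Lambda\sigma_1^2$ and $1-s_k^2\ge\frac45$.

We have $|Y_k|\le1$. Also $\E[Y_k\mid\cF_k]\le0$, because $a_k$ is $\cF_k$-measurable and
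$\E[s_k^2\mid\cF_k]\le\sigma_1^2\int_0^\infty4ue^{-u^2/2}\,du=4\sigma_1^2$.
By Lemma~\ref{lem:azuma}, $\frac{\theta\Lambda}K\sum_kY_k\le\gamma LD/\sqrt K\le\rho/50$ with probability at least $1-\delta/4$. Now apply Lemma~\ref{lem:regret}, and use \eqref{eq:weight} to exchange $w_k$ and $V_k$ under the nonnegative numerators. With probability at least $1-\delta$,
\begin{align*}
\frac1K\sum_k\frac{V_{k+1}}{V_k}
&\le\frac{1+\epsilon_0}K\sum_k\ell_k(P_k)
\le(1+\epsilon_0)\Big(\frac1K\sum_k\ell_k(Q)+\frac\rho2\Big)\\
&\le\omega\Big(1-\frac\theta{\kappa_\star}+\frac\rho{50}+\frac\rho2\Big)
\le1-\frac\theta{\kappa_\star}+2\gamma\sigma_0+\rho.
\end{align*}

\medskip\noindent
\textbf{Parts (ii) and (iii) Hypergradient feedback.}
Take $Q=\frac1LI$ and work on the event of Lemma~\ref{lem:regret}. By that lemma, \eqref{eq:descent}, and $\|g_k\|\le(1+\epsilon_1)\|\nabla_k\|$,
\[
\frac{2L}K\sum_k\frac{f(x^k)-f(y^k)}{\|g_k\|^2}
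\ge\frac1K\sum_k\frac{(1-s_k^2)\|\nabla_k\|^2}{\|g_k\|^2}-\rho
\ge\frac{1-\epsilon_1}{1+\epsilon_1}-\rho\ge(1-\epsilon_1)^2-\rho.
\]
Let $p_k=2L[f(x^k)-f(y^k)]_+/\|\nabla_k\|^2$. Since $\|g_k\|\ge(1-\epsilon_1)\|\nabla_k\|$, the last display and \eqref{eq:null} give
\begin{equation}\label{eq:progress}
\frac1K\sum_kp_k\ge(1-\epsilon_1)^4-\rho\ge1-2\gamma\sigma_1-\rho,
\qquad
V_{k+1}\le\omega\Big(V_k-\frac{p_k}{2L}\|\nabla_k\|^2\Big).
\end{equation}

If $\mu>0$, then \eqref{eq:pl} yields $V_{k+1}/V_k\le\omega(1-p_k/\kappa)\le1+2\gamma\sigma_0-p_k/\kappa$. Averaging proves (ii).

If $\sigma_0=0$, then $\omega=1$ and $V_k$ is nonincreasing. Convexity gives $V_k\le\Delta\|\nabla_k\|$, and so
\[
\frac1{V_{k+1}}-\frac1{V_k}\ge\frac{V_k-V_{k+1}}{V_k^2}\ge\frac{p_k}{2L\Delta^2}.
\]
Summing and using \eqref{eq:progress} proves (iii).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}

\begin{proof}
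Parts (ii) and (iii) are substitutions. In (i), we have $2\gamma\sigma_0\le\frac1{4\kappa_\star}$. If $\Lambda\le4\log\frac{4K}\delta=\gamma^2/4$, then $5\Lambda\sigma_1^2\le\frac5{16}$. Thus $\theta\ge\frac34$, and the bound holds without its last term. Otherwise $e^{\Lambda/4}/K>4$, which exceeds the shortfall $(\frac34-\theta)/\kappa_\star$.
\end{proof}

\subsection{Proof of lemmas}

\subsubsection{Proof of Lemma~\ref{lem:azuma}}

\begin{proof}
Scale to $B=1$. The tail bound is automatic for $u<1$, and integrating it gives $\E[Z_k^{2j}\mid\cG_k]\le2^{j+1}j!\le2(2j)!/j!$. Since $e^z\le z+2\cosh z-1$, for $\lambda>0$ we get
\[
\E[e^{\lambda Z_k}\mid\cG_k]\le1+4\sum_{j\ge1}\frac{\lambda^{2j}}{j!}\le e^{4\lambda^2}.
\]
Hence $\E e^{\lambda\sum_kZ_k}\le e^{4K\lambda^2}$. Markov's inequality with $\lambda=\gamma/(8\sqrt K)$ bounds the failure probability by $e^{-\gamma^2/16}\le\delta/4$.
\end{proof}

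\subsubsection{Proof of Lemma~\ref{lem:good}}

\begin{proof}
With $u=\gamma/2$, each estimate in Assumption~\ref{as:noise} fails with conditional probability at most $2e^{-\gamma^2/8}\le\delta/(8K)$. We use at most four estimates per iteration, so a union bound will finish the proof. Two of them give $s_k,t_k\le\epsilon_1$. For ratio feedback, a third gives \eqref{eq:weight}.

For hypergradient feedback, condition on $\cH_k$. Suppose that $y^k$ is rejected for every value of $\zeta^k$. Averaging over $\zeta^k$ then shows that $f(y^k)\ge f(x^k)$, and \eqref{eq:null} holds because $x^{k+1}=x^k$. Otherwise, both $x^k$ and $y^k$ can occur as iterates. The estimates for $F_{\zeta^k}$ at these two points give
\[
(1-\epsilon_0)V_{k+1}\le\min\{F_{\zeta^k}(x^k),F_{\zeta^k}(y^k)\}-f^\star
\le(1+\epsilon_0)\min\{V_k,f(y^k)-f^\star\}.\qedhere
\]
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:regret}}

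\begin{proof}
Let $A_k$ be the event that $\|g_k\|\le\frac54\|\nabla_k\|$ and $w_k\ge\frac3{8\nu}\|\nabla_k\|^2$. It belongs to $\cH_k$, and by \eqref{eq:pl} it holds on $\cE$ for either feedback. Put $C=11\nu LD$. On $A_k$ we have $\|y^k-x^k\|\le\frac54D\|\nabla_k\|$, so smoothness of $f_{\zeta^k}$ and $LD\ge1$ give
\begin{equation}\label{eq:G}
\|G_k\|_F=\frac{\|\nabla f_{\zeta^k}(y^k)\|\,\|g_k\|}{w_k}
\le\frac{10\nu}3\Big(1+t_k+\frac54LD\Big)\le C\max\{1,t_k\}.
\end{equation}
The same calculation with $f$ in place of $f_{\zeta^k}$ gives $\|\nabla\ell_k(P_k)\|_F\le C$.

Define $Z_k=\langle\nabla\ell_k(P_k)-G_k,P_k-Q\rangle$ on $A_k$, and $Z_k=0$ elsewhere. Since $A_k\in\cH_k$, identity \eqref{eq:unbiased} gives $\E[Z_k\mid\cH_k]=0$. Moreover, $|Z_k|\le2CD\max\{1,t_k\}$, and $\Prob\{t_k>u\mid\cH_k\}\le2e^{-u^2/2}$ because $\sigma_1\le1$. By Lemma~\ref{lem:azuma}, $\sum_kZ_k\le2\gamma CD\sqrt K$ with probability at least $1-\delta/4$.

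Intersect this event with $\cE$, on which $\|G_k\|_F\le C$ by \eqref{eq:G}. Convexity of $\ell_k$ and nonexpansiveness of $\Pi_{\cP}$ give
\[
\ell_k(P_k)-\ell_k(Q)\le\langle G_k,P_k-Q\rangle+Z_k
\le\frac{\|P_k-Q\|_F^2-\|P_{k+1}-Q\|_F^2}{2\eta}+\frac{\eta C^2}2+Z_k.
\]
Sum over $k$, and use $\eta=D/(C\sqrt K)$ and $\gamma>4$:
\[
\frac1K\sum_k\big(\ell_k(P_k)-\ell_k(Q)\big)
\le\frac{(1+2\gamma)CD}{\sqrt K}\le\frac{25\gamma\nu LD^2}{\sqrt K}=\frac{\nu\rho}{2L}.\qedhere
\]
\end{proof}

\end{document}
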